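# Locally Private Caching with Selfish Users in Information-Centric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A content provider that fills its caches from locally differentially private reports relies on each user to add noise, although she may help her own file by leaving the noise out. We ask how much revenue is possible when adding the noise must be an exact best response. We assume that users share a prior on content popularity and care only about their own file, and that the provider commits to its rule and makes no payments. For every prior, we determine the optimal revenue in the limit of many users. It is the same for every privacy budget $0<\epsilon<\infty$, interaction does not increase it, and dBitFlip reports attain it. For equal-sized files, a fixed capacity and a symmetric Dirichlet prior with parameter $a$, there is a sharp threshold. If $a\le1$, nothing is lost. If $a>1$, an optimal provider must sometimes rank the files in reverse order of popularity. If moreover the cache holds a fixed fraction of a growing catalog, its hit rate tends to that of random caching, at a rate that we determine.**

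***Index Terms*—Caching, local differential privacy, information-centric networks, mechanism design without payments**

## I. Introduction

In an information-centric network, a content provider (CP) earns more when the files that users want are stored at nearby access points (APs). Finding these files requires preference data, which is sensitive. Zhang *et al.* [1] proposed that each user randomize her preferred file with dBitFlip [2], a local differential privacy (LDP) mechanism. The CP then leases storage and places content according to the noisy reports.

In this scheme, the users who report are also the users whom the cache serves. Suppose that the CP caches the files with the largest estimates. A user then does best by reporting 1 for her own file and 0 for all others, so she pays for her privacy with worse service. Such deviations are outside the threat model of [1].

In this work, we call a protocol *obedient* if no user can improve her expected service by departing from the prescribed randomization. We ask how much revenue an obedient LDP protocol can earn without payments, when the users and the CP share a prior on popularity. Our contributions are as follows.

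- We show that every obedient LDP protocol, however interactive, satisfies $F(F-1)$ linear equations, where $F$ is the number of files. These equations do not involve $\epsilon$ or the number of users.
- We show that they are the only constraints in the limit of many users, and that the optimum is attained with dBitFlip. For regular priors, it is computed by replacing popularity with a *virtual popularity*.
- We solve the problem for equal-sized files, fixed capacity and symmetric Dirichlet priors. Obedience is free exactly when $a\le1$. For $a>1$ and two files, the CP keeps the fraction $1-2^{-1/(a-1)}$ of the value of knowing the popularity. With proportional capacity, the fraction it keeps tends to zero as $F$ grows.
- We bound the revenue for general Dirichlet priors, with arbitrary file sizes and leasing costs. We also show that, among large catalogs with regular i.i.d. weights, the Dirichlet priors are the only ones for which the survey becomes worthless.

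Section II discusses related work, and Section III gives the model. Section IV characterizes the optimal revenue, Section V evaluates it, and Section VI concludes.

**TABLE I: NOTATION LIST**

| Symbol | Definition |
|---|---|
| $F$, $Q$, $C$ | Number of files, number of surveyed users, cache capacity |
| $p$, $\pi$, $\bar p$ | Content popularity, its prior, its mean |
| $\mathcal K$ | Set of randomized placement and leasing decisions |
| $G$, $R(G)$ | Mean policy and its expected revenue |
| $I_{rj}(G)$ | Influence on file $r$ of reporting $r$ instead of $j$ |
| $V_0$, $V$, $V^*$ | Blind, obedient and ideal revenue |

## II. Related Work

Cheu *et al.* [3] and Cao *et al.* [4] showed that a few malicious users can distort LDP estimates. The remaining users in these works are honest, whereas all of ours are selfish. Cryptographic protocols can force a client to run its randomizer [5], [6]. Our results measure what such enforcement is worth.

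Privacy and incentives have been combined in several ways. In [7], the authors design truthful mechanisms with a trusted curator. In [8], payments make randomized response an equilibrium. In [9], a binary public decision is made under privacy noise, with monetary transfers. In [10] and [11], respondents care about what an observer infers about them. Strategic polling without a privacy constraint is studied in [12].

The closest work is that of Kattwinkel *et al.* [13], on two agents with opposed, type-independent preferences and no transfers. They show that incentive compatibility forces indifference among reports and that the optimum maximizes a virtual objective. They also show that it may reverse the natural decision when the evidence is lopsided. All three features appear below. In their model, indifference comes from a zero-sum conflict. In ours, preferences depend on type, plain voting is truthful, and privacy is what forces indifference. To our knowledge, the resulting limit and its threshold are new.

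We use three classical ideas: a derivative equals a sum of individual influences [14], integration by parts against a density [15], and virtual values [16].

## III. Network Model and Preliminaries

### A. System Description

There are $F\ge2$ files. The popularity $p$ lies in the probability simplex $\Delta$, inside the hyperplane $\mathcal A=\{q:\sum_fq_f=1\}$. It is drawn from a commonly known prior $\pi$ with $\bar p_f=\mathbb E p_f>0$ for all $f$. Given $p$, the $Q$ surveyed users have independent preferences $r_u\sim p$.

As in [1], the CP chooses leases $y_m\in\{0,1\}$ and cached fractions $\beta\in[0,1]^F$ subject to $\sum_f\beta_fs_f\le\sum_mc_my_m$. Here $s_f>0$ are file sizes and $c_m>0$ are AP capacities. The leases cost $k=\sum_mk_my_m$. Up to a term that no decision affects, the revenue is $\sum_fw_fp_f\beta_f-k$, where $w_f>0$ is proportional to $s_f$.

The CP may randomize, so its decision set is the polytope $\mathcal K$ spanned by the feasible pairs $(\beta,k)$. Leasing every AP permits all small $\beta\ge0$, so the affine hull of $\mathcal K$ contains every placement direction. We fix a point $g^\circ$ in the relative interior of $\mathcal K$ and define
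$$h(v)=\max_{(\beta,k)\in\mathcal K}\langle v,\beta\rangle-k,\qquad V_0=h\big((w_f\bar p_f)_f\big),\qquad V^*=\mathbb E\,h\big((w_fp_f)_f\big).$$
Thus $V_0$ is the revenue without a survey, and $V^*$ is the revenue when $p$ is known.

In the *unit model*, $s_f=w_f=1$, $k=0$, and the capacity is an integer $1\le C<F$. The revenue is then the hit rate, and $h(v)$ is the sum of the $C$ largest numbers $\max(v_f,0)$.

### B. Local Differential Privacy Preliminaries

A protocol has finitely many steps and finite alphabets. In each step, the CP picks a user, sends her a query and receives a message. It may use randomness and all earlier messages, and it may return to the same user. Finally it outputs a point of $\mathcal K$. The CP commits to these rules in advance.

A user's view is a sequence $\xi=(q_1,z_1,\dots,q_t,z_t)$ of queries and messages. We describe her strategy by the probability $x(\xi)$ that she gives these messages when sent these queries. Strategies are exactly the functions satisfying
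$$x\ge0,\qquad x(\emptyset)=1,\qquad \sum_zx(\xi,q,z)=x(\xi).\tag{1}$$
The probability of a transcript is a product of one factor for the CP and one factor $x(\xi)$ for each user. Hence the expected decision is linear in each user's strategy. The protocol prescribes a strategy $x_{u,r}$ to user $u$ with preference $r$.

***Definition 1:*** For $0<\epsilon<\infty$, the protocol is $\epsilon$-LDP if $x_{u,j}\le e^\epsilon x_{u,r}$ for all $u,r,j$.

In dBitFlip, each user is assigned a uniformly random set $J$ of $d$ files. For each $f\in J$ she sends the bit $\mathbf 1\{r_u=f\}$, flipped independently with probability $1/(e^{\epsilon/2}+1)$. This is $\epsilon$-LDP [2]. For a report $z=(J,b)$, let $\varphi(z)$ be the orthogonal projection onto $\mathcal A$ of the vector with entries
$$\frac Fd\,\mathbf 1\{f\in J\}\,\frac{b_f(e^{\epsilon/2}+1)-1}{e^{\epsilon/2}-1}.$$
Then $\mathbb E[\varphi(z)\mid r_u=r]=e_r$, the $r$th unit vector.

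### C. Threat Model

A user with preference $r$ maximizes the expected value of $\beta_r$ and may use any strategy. Let $D_u(x;p)$ be the expected decision when user $u$ plays $x$, while the others have preferences drawn from $p$ and obey. Write $D_{u,r}$ for its $\beta_r$ coordinate. By Bayes' rule, her utility is
$$W_{u,r}(x)=\mathbb E[p_rD_{u,r}(x;p)]/\bar p_r.$$

***Definition 2:*** A protocol is $\eta$-*obedient* if $W_{u,r}(x)\le W_{u,r}(x_{u,r})+\eta$ for all $u,r,x$. It is *obedient* if this holds with $\eta=0$.

In the unit model, neither privacy nor selfishness is costly on its own as $Q\to\infty$. Honest dBitFlip reports determine $p$ in the limit. Without privacy, the CP can cache the $C$ most reported files, breaking ties at random. This rule is truthful, because moving a vote from $j$ to $r$ cannot evict $r$. In both cases the revenue tends to $V^*$.

## IV. Caching Revenue Maximization with Obedient Users

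### A. Constraints Imposed by Obedience

Let $\mathcal G$ be the set of maps $G:\Delta\to\mathcal K$ that extend to $C^1$ maps on $\mathcal A$. We write $G_1,\dots,G_F$ for the placement and $G_0$ for the cost. With $\partial_v$ denoting the derivative in direction $v$, define
$$R(G)=\mathbb E\Big[\sum_fw_fp_fG_f(p)-G_0(p)\Big],\qquad I_{rj}(G)=\mathbb E\big[p_r\,\partial_{e_r-e_j}G_r(p)\big].$$
The *mean policy* of a protocol is its expected decision given $p$ when everyone obeys. It is a polynomial in $p$, so it lies in $\mathcal G$, and $R(G)$ is the protocol's expected revenue.

***Lemma 1:*** The mean policy of an $\eta$-obedient $\epsilon$-LDP protocol with $Q$ users satisfies
$$|I_{rj}(G)|\le\bar p_r\,Q(e^\epsilon-1)\eta\qquad\text{for all }r,j.\tag{2}$$

*Proof:* Fix $u,r,j$, and abbreviate $W=W_{u,r}$ and $x_r=x_{u,r}$. By Definition 1, the function $x'=(x_r-e^{-\epsilon}x_j)/(1-e^{-\epsilon})$ satisfies (1), so it is a strategy. Therefore
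$$W(x_r)=e^{-\epsilon}W(x_j)+(1-e^{-\epsilon})W(x')\le e^{-\epsilon}W(x_j)+(1-e^{-\epsilon})(W(x_r)+\eta).$$
This gives $W(x_r)-W(x_j)\le(e^\epsilon-1)\eta$. Similarly, $x_j=e^{-\epsilon}x_r+(1-e^{-\epsilon})x''$ for a strategy $x''$, which gives $W(x_j)-W(x_r)\le(1-e^{-\epsilon})\eta\le(e^\epsilon-1)\eta$.

Given $p$, user $u$ plays $\sum_fp_fx_{u,f}$. The expected decision is linear in each strategy, so the product rule gives
$$\partial_{e_r-e_j}G(p)=\sum_u\big[D_u(x_{u,r};p)-D_u(x_{u,j};p)\big].$$
Take coordinate $r$, multiply by $p_r$ and average over $\pi$. We obtain
$$I_{rj}(G)=\bar p_r\sum_u\big[W_{u,r}(x_{u,r})-W_{u,r}(x_{u,j})\big],$$
and (2) follows. ■

The lemma explains why we need a prior. If one protocol is obedient under every prior, we may apply (2) to each point mass in the interior of $\Delta$. The vectors $e_r-e_j$, $j\neq r$, span the directions of $\mathcal A$, so each $G_r$ is constant. The mean placement of such a protocol ignores the popularity altogether.

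### B. The Revenue Maximization Problem

Lemma 1 leads to the following problem, in which $\epsilon$ and $Q$ do not appear:
$$V=\sup_{G\in\mathcal G}R(G)\qquad\text{s.t.}\quad I_{rj}(G)=0\quad\text{for all }r\ne j.\tag{3}$$

***Proposition 1:*** Fix the prior and $0<\epsilon<\infty$. Every obedient $\epsilon$-LDP protocol has expected revenue at most $V$. For each $1\le d\le F$, there are obedient protocols, using one dBitFlip report per user, whose expected revenue tends to $V$ as $Q\to\infty$.

*Proof:* The upper bound is Lemma 1 with $\eta=0$. For the construction, fix a feasible $G$ and $0<t<1$, and put $G^t=(1-t)G+tg^\circ$.

First, we extend the policy beyond $\Delta$. Take a $C^1$ extension of $G^t$ and project its values onto the affine hull of $\mathcal K$. Near $\Delta$, these values lie in the relative interior of $\mathcal K$. Let $\chi$ be a smooth cutoff that equals 1 near $\Delta$ and is supported in a small enough neighborhood of $\Delta$. Put
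$$\Phi=\chi G^t+(1-\chi)g^\circ.$$
Then $\Phi$ has bounded continuous derivatives on $\mathcal A$, and its values lie in a compact subset of the relative interior of $\mathcal K$. Hence, for some $\delta>0$, changing each placement coordinate of any $\Phi(q)$ by at most $\delta$ leaves it in $\mathcal K$.

Next, we cancel each user's expected influence. Let $\hat p=Q^{-1}\sum_u\varphi(z_u)$ and $Y=Q^{-1}\sum_{u\ge2}\varphi(z_u)$. For every possible report $z$, define
$$m_r(z)=\mathbb E\big[p_r\Phi_r(Y+\varphi(z)/Q)\big]/\bar p_r,$$
where users $2,\dots,Q$ obey. Fix a report $z^\circ$. The CP chooses the cost $\Phi_0(\hat p)$ and the placement
$$\beta_r=\Phi_r(\hat p)-\sum_{u=1}^Q\big(m_r(z_u)-m_r(z^\circ)\big).\tag{4}$$
Suppose that a user with preference $r$ sends $z$. The first term of (4) contributes $m_r(z)$ to her utility. Her own summand contributes $m_r(z^\circ)-m_r(z)$, and the other summands do not depend on $z$. She is therefore exactly indifferent among all reports.

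Finally, we check that (4) is feasible. Put $v=\varphi(z)-\varphi(z^\circ)$. Then
$$Q\big(m_r(z)-m_r(z^\circ)\big)=\frac1{\bar p_r}\mathbb E\Big[p_r\int_0^1\partial_v\Phi_r\Big(Y+\frac{\varphi(z^\circ)+sv}{Q}\Big)ds\Big].$$
Since $Y\to p$ almost surely, the right side tends to $(1-t)\mathbb E[p_r\partial_vG_r(p)]/\bar p_r$. This limit is zero by (3), because $v$ is a linear combination of the vectors $e_r-e_j$.

There are finitely many reports, so the sum in (4) tends to zero uniformly over all report profiles. For large $Q$, the decision thus lies in $\mathcal K$ and the protocol is obedient. Its revenue tends to $R(G^t)$. Letting $t\to0$ and $R(G)\to V$ along a diagonal sequence completes the proof. ■

For example, $V=V^*$ whenever $\pi$ has finite support, since $G$ can be chosen optimal at each atom and constant near it. This covers a Zipf law with known exponent and unknown ranking.

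### C. Solution by Virtual Popularity

We call $\pi$ *regular* if it has a density $\rho$ on $\Delta$ whose extension by zero to $\mathcal A$ has an integrable weak gradient. Below, $\lambda=(\lambda_1,\dots,\lambda_F)$ ranges over $F$-tuples of vectors in $\mathbb R^F$, each with coordinate sum zero.

***Proposition 2:*** For every prior,
$$V=\min_\lambda\ \sup_{G\in\mathcal G}\Big\{R(G)-\sum_r\mathbb E[p_r\partial_{\lambda_r}G_r]\Big\}.\tag{5}$$
For a regular prior,
$$V=\min_\lambda\mathbb E\,h(v^\lambda(p)),\qquad v_r^\lambda(p)=w_rp_r+\frac{\partial_{\lambda_r}(p_r\rho)}{\rho}.\tag{6}$$

*Proof:* For $b\in\mathbb R^{F(F-1)}$, let $V(b)$ be the value of (3) under the constraints $I_{rj}=\bar p_rb_{rj}$. For small $b$, these constraints are met by $G_r=g_r^\circ-\sum_{j\ne r}b_{rj}p_j$ and $G_0=g_0^\circ$. Thus $V(\cdot)$ is concave and finite near 0, and it has a supergradient at 0. This gives numbers $\lambda_{rj}$ such that
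$$R(G)\le V+\sum_{r\ne j}\lambda_{rj}I_{rj}(G)\qquad\text{for all }G\in\mathcal G.\tag{7}$$
With $\lambda_r=\sum_j\lambda_{rj}(e_r-e_j)$, the supremum in (5) is at most $V$. For every $\lambda$ it is at least $V$, as we see by restricting to feasible $G$.

Now let $\pi$ be regular. The gradient of $\rho$ vanishes almost everywhere on $\{\rho=0\}$. Integration by parts therefore turns the expression in braces into $\mathbb E[\sum_rv_r^\lambda G_r-G_0]$, which is at most $\mathbb E h(v^\lambda)$. Choose a maximizing vertex of $\mathcal K$ measurably in $p$, extend this map by $g^\circ$, and mollify it. The resulting members of $\mathcal G$ approach the bound by dominated convergence. ■

By (2) and (7), the limit $V$ is unchanged for $\eta$-obedient protocols with $Q\eta\to0$ and fixed $\epsilon$. The scale $1/Q$ is that of one user's influence under a fixed smooth rule. Every such rule is $O(1/Q)$-obedient, so our upper bound concerns users who respond to gains of this size.

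## V. Performance Evaluation

We evaluate $V$ analytically. The limit $Q\to\infty$ is always taken before $F\to\infty$.

We use the standard representation of $p\sim\mathrm{Dir}(a_1,\dots,a_F)$ as $X/S$. The $X_f$ are independent Gamma variables with shapes $a_f$ and scale 1, and $S=\sum_fX_f$ is independent of $p$.

We call a policy *symmetric* if it commutes with permutations of the files. For a symmetric policy and an exchangeable prior, all $I_{rj}(G)$ with $r\ne j$ have a common value $I(G)$.

### A. Effects of the Dirichlet Parameter

Let $T=\sum_f1/p_f$. Under $\mathrm{Dir}(a,\dots,a)$ with $a>1$, we have $\mathbb ET=F(aF-1)/(a-1)$, and we put $L=T/\mathbb ET$.

***Proposition 3:*** Consider the unit model with prior $\mathrm{Dir}(a,\dots,a)$.

1) If $0<a\le1$, then $V=V^*$.

2) If $a>1$, then $V<V^*$ and
$$V=\min_{\lambda\in\mathbb R}\Psi(\lambda),\qquad\Psi(\lambda)=\mathbb E\,h\Big((1-\lambda L)p+\frac\lambda F\mathbf 1\Big).\tag{8}$$
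Any minimizer $\lambda^*$ is positive. The mean policies of obedient LDP protocols with revenue tending to $V$ converge in probability to a single policy. It caches the $C$ most popular files when $L<1/\lambda^*$. On the event $L>1/\lambda^*$, which has positive probability, it caches only files among the $C$ least popular.

3) If $a>1$, $F=2$ and $C=1$, then $\dfrac{V-V_0}{V^*-V_0}=1-2^{-1/(a-1)}$.

*Proof:* In the interior of $\Delta$, $\partial_{e_r-e_j}(p_r\rho)/\rho=a-(a-1)p_r/p_j$. Summing over $j\ne r$ gives
$$\sum_{j\ne r}\frac{\partial_{e_r-e_j}(p_r\rho)}\rho=aF-1-(a-1)p_rT.\tag{9}$$

1) Let $\mathrm{top}(q)$ be the indicator vector of the $C$ largest entries of $q$. Let $Z$ be a standard Gaussian vector, and set $G^+(p)=\mathbb E_Z\,\mathrm{top}(p+\sigma Z)$. This policy is smooth and symmetric, its entries sum to $C$, and $R(G^+)\to V^*$ as $\sigma\to0$. Moving along $e_r-e_j$ cannot evict $r$, so $I(G^+)\ge0$.

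Adding the optimality inequalities for $\mathrm{top}(p+\sigma Z)$ and $\mathrm{top}(\sigma Z)$ gives
$$\langle p,\mathrm{top}(p+\sigma Z)\rangle\ge\langle p,\mathrm{top}(\sigma Z)\rangle.$$
Averaging over $Z$, we obtain $\langle p,G^+(p)\rangle\ge C/F$.

Let $\chi:\Delta\to[0,1]$ be smooth, permutation invariant and compactly supported in the interior. Put $G^-=\frac CF\mathbf 1+\chi\,(G^+-\frac CF\mathbf 1)$. The second term vanishes near the boundary, and its entries sum to zero. Integration by parts and (9) give
$$F(F-1)\,I(G^-)=(a-1)\,\mathbb E\big[\chi T\,(\langle p,G^+\rangle-C/F)\big]\le0.$$
Some convex combination of $G^+$ and $G^-$ is therefore feasible in (3), and its revenue is at least $R(G^-)$. Let $\chi\uparrow1$ and then $\sigma\to0$.

2) For $a>1$, the density vanishes on the boundary and has an integrable gradient, so the prior is regular. The objective in (6) is convex and invariant under permutations of the files. By averaging, we may take each $\lambda_r$ to be the same multiple of $\sum_{j\ne r}(e_r-e_j)$. The right side of (9) equals $F(aF-1)(1/F-p_rL)$, which gives (8) after rescaling.

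The entries of $p$ are almost surely distinct and positive, and $h$ is Lipschitz. We may thus differentiate under the expectation at 0. Since $\mathbb EL=1$,
$$\Psi(0)=V^*,\qquad\Psi'(0)=-\mathbb E[L\,(h(p)-C/F)]<0.$$
Hence $V<V^*$, and $\lambda^*>0$ by convexity.

Put $v=(1-\lambda^*L)p+\lambda^*\mathbf 1/F$. The differences $v_r-v_j=(1-\lambda^*L)(p_r-p_j)$ are nonzero rational functions. By symmetry, so are the entries $v_r$. The entries are thus almost surely distinct and nonzero, and $\langle v,\beta\rangle$ has a unique maximizer $\beta^*(p)$. It has the stated form, according to the sign of $1-\lambda^*L$. The negative sign has positive probability because $L$ is unbounded.

Every feasible $G$ satisfies $V-R(G)=\mathbb E[h(v)-\langle v,G\rangle]$, and the integrand is nonnegative. Since the maximizer is unique, $R(G)\to V$ forces $G\to\beta^*$ in probability.

3) Put $s=|p_1-\frac12|$ and $y=4p_1p_2=4/T$. Then $V^*-V_0=\mathbb Es$. Write $\theta=4\lambda/\mathbb ET$, so that $\lambda L=\theta/y$. Under the prior reweighted by $s$, the variable $y$ has density $ay^{a-1}$ on $(0,1)$. Since $h(v)\ge\max(v_1,v_2)$,
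$$\Psi(\lambda)\ge\tfrac12+\mathbb E\big[s\,|1-\theta/y|\big]=\tfrac12+\mathbb Es\int_0^1ay^{a-2}|y-\theta|\,dy.$$
The integral is minimized at the median $\theta=2^{-1/(a-1)}$ of the weight $y^{a-2}$. Its value there is $1-2\theta^a=1-\theta$.

At this point the inequality is an equality. Indeed, $T\ge4$ gives $\lambda\ge\theta$, so the entry of $v$ for the less popular file is $p_{\min}-\theta/(4p_{\max})+\lambda/2\ge0$. ■

Table II lists values from this formula. Its last column is the share above which the optimal CP caches the *less* popular file.

**TABLE II: HIT RATES FOR TWO FILES AND ONE CACHE SLOT**

| $a$ | $V_0$ | $V$ | $V^*$ | Reversal threshold |
|---|---|---|---|---|
| 1 | 0.500 | 0.750 | 0.750 | none |
| 2 | 0.500 | 0.594 | 0.688 | 0.854 |
| 3 | 0.500 | 0.546 | 0.656 | 0.771 |
| 5 | 0.500 | 0.520 | 0.623 | 0.699 |

### B. Effects of the Catalog Size

***Proposition 4:*** In the setting of Proposition 3, fix $a>1$ and let $F\to\infty$ with $C/F\to c\in(0,1)$. Then $V^*-C/F$ tends to a positive constant, whereas
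$$V-\frac CF=\Theta(b_F),\qquad b_F=\begin{cases}F^{-(1-1/a)},&1<a<2,\\ \sqrt{(\log F)/F},&a=2,\\ F^{-1/2},&a>2.\end{cases}$$
The implied constants depend only on $a$ and $c$.

*Proof:* Put $Y_f=(a-1)/X_f$ and $\bar Y=F^{-1}\sum_fY_f$. Then $\mathbb EY_f=1$, and $\Pr(Y_f>t)\sim\kappa t^{-a}$ for some $\kappa>0$. Since $\mathbb E[1/S]=1/(aF-1)$,
$$L=\frac{S\,\bar Y}{aF-1}=\mathbb E[\bar Y\mid p].\tag{10}$$

For the upper bound, take $\lambda=1$ in (8). By Jensen's inequality,
$$V-C/F\le\mathbb E(1-L)_+\le\tfrac12\mathbb E|\bar Y-1|.$$
Truncation at $t=Fb_F$ gives
$$\mathbb E|\bar Y-1|\le\sqrt{\mathbb E[Y_1^2;\,Y_1\le t]/F}+2\,\mathbb E[Y_1;\,Y_1>t].$$
The truncated second moment is $O(t^{2-a})$, $O(\log t)$ and $O(1)$ in the three cases, and the last term is $O(t^{1-a})$. The total is $O(b_F)$.

For the lower bound, let $\tau^+$ and $\tau^-$ be the total popularity of the $C$ most and least popular files. By the law of large numbers, they converge in probability to constants strictly above and strictly below $c$. This proves the claim about $V^*=\mathbb E\tau^+$. Also, $\gamma=\min(\tau^+-C/F,\ C/F-\tau^-)\ge0$ converges in probability to a positive constant. Using these two placements in (8), together with $\mathbb EL=1$, gives
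$$\Psi(\lambda)\ge C/F+\mathbb E\big[\gamma\,|1-\lambda L|\big].\tag{11}$$

We claim that $(L-1)/b_F$ converges to a law without atoms. If $a>2$, then (10) gives
$$L-1=F^{-1}\sum_f(Y_f+X_f/a-2)+o_P(F^{-1/2}),$$
and the central limit theorem applies with positive variance. If $a\le2$, then $S/(aF-1)=1+o_P(b_F)$. For i.i.d. nonnegative variables with mean 1 and tail $\sim\kappa t^{-a}$, the variable $(\bar Y-1)/b_F$ converges to a nondegenerate stable law, which is normal when $a=2$ [17, Ch. XVII]. This proves the claim.

Consequently, for some $\delta>0$ and all large $F$, every interval of length $2\delta b_F$ contains $L$ with probability at most $1/4$. If $\lambda\ge1/4$, then $|1-\lambda L|\ge\delta b_F/4$ with probability at least $3/4$. If $\lambda<1/4$, then $1-\lambda L\ge1/2$ whenever $L\le2$, which has probability tending to 1. So the expectation in (11) is $\Omega(b_F)$, uniformly in $\lambda$. ■

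### C. Effects of Files Known to Be Popular

The next bound allows arbitrary file sizes, leasing costs and approximate obedience.

***Proposition 5:*** Let $\pi=\mathrm{Dir}(a_1,\dots,a_F)$ and $A=\sum_fa_f$, and suppose that $B=\sum_f(a_f-2)_+>0$. Every $\eta$-obedient $\epsilon$-LDP protocol with $Q$ users has expected revenue at most
$$V_0+\Big(\frac1{2\sqrt B}+\frac{Q(e^\epsilon-1)\eta}A\Big)\sum_fw_f\bar p_f.$$

*Proof:* Fix $r$. Let $\mathbb E_r$ denote expectation under the prior reweighted by $p_r/\bar p_r$. This law is Dirichlet with parameters $a'=a+e_r$. For $a_j>2$, put $L_j=(a'_j-1)/(Ap_j)$.

If $j\ne r$, then $p_r\rho$ vanishes at both ends of each chord of $\Delta$ in direction $e_r-e_j$. Integration by parts along these chords gives
$$I_{rj}(G)=\mathbb E\Big[G_r\Big(\frac{(a_j-1)p_r}{p_j}-a_r\Big)\Big]=a_r\big(\mathbb E_r[G_rL_j]-\mathbb EG_r\big).$$
If $j=r$, the last expression is zero by the definition of $\mathbb E_r$.

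Put $\bar L=\sum_j\omega_jL_j$ with $\omega_j=(a_j-2)_+/B$. Since $\bar p_r=a_r/A$, Lemma 1 gives
$$\mathbb E_r[G_r\bar L]\le\mathbb EG_r+Q(e^\epsilon-1)\eta/A.\tag{12}$$

In the Gamma representation of $\mathbb E_r$, we have $L_j=\mathbb E_r[(a'_j-1)/X_j\mid p]$. The variables $(a'_j-1)/X_j$ are independent, with mean 1 and variance $1/(a'_j-2)\le1/(a_j-2)$. Hence $\bar L$ has mean 1 and variance at most $1/B$, and
$$\mathbb E_r[G_r(1-\bar L)]\le\tfrac12\mathbb E_r|1-\bar L|\le\frac1{2\sqrt B}.\tag{13}$$
Add (12) and (13), and substitute into $R(G)=\sum_rw_r\bar p_r\mathbb E_rG_r-\mathbb EG_0$. Since $\mathbb EG\in\mathcal K$, we have $\sum_rw_r\bar p_r\mathbb EG_r-\mathbb EG_0\le V_0$, and the bound follows. ■

A single well-known file can therefore spoil the survey for all the others. In the unit model, take an integer $N\ge3$, and let $F=N^4+1$ and $C=N^2$. Set $a_1=N$ and $a_f=N^{-3}$ for $f>1$.

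By the Pólya urn rule, a request repeats one of $C$ earlier requests with probability at least $C/(A+C)$. Hence $V^*\ge N/(N+2)$, which tends to 1. Proposition 5, however, gives
$$V\le\frac12+\frac1{2N^2}+\frac1{2\sqrt{N-2}},$$
which tends to $1/2$. Caching file 1 alone already earns $1/2$.

### D. Effects of the Weight Distribution

Finally, we replace the Gamma weights by other smooth weights.

***Proposition 6:*** In the unit model, let $p=X/S$, where the $X_f$ are i.i.d. with mean 1 and density $\nu$ on $(0,\infty)$. Assume that $\nu$, extended by zero, is absolutely continuous on $\mathbb R$ and that $\int(1+x)|\nu'|<\infty$. If $F\to\infty$ and $C/F\to c\in(0,1)$, then $V$ tends to
$$V_\infty=\sup\Big\{\int x\beta\nu\ :\ 0\le\beta\le1,\ \int\beta\nu\le c,\ \int\beta\,(x\nu)'=0\Big\}.\tag{14}$$
Moreover, $V_\infty=c$ if $\nu$ is a Gamma density, and $V_\infty>c$ otherwise.

*Proof:* Put $\psi=\nu'/\nu$ and $\zeta=(x\nu)'/\nu$. Both are integrable with mean zero under $\nu$. The sum $S$ is constant in direction $e_r-e_j$, so integration by parts in $X$ gives
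$$I_{rj}(G)=\mathbb E\big[G_r\,(X_r\psi(X_j)-\zeta(X_r))\big].$$
Also, $\sum_r|p_r-X_r/F|=|1-S/F|$. The $L^1$ law of large numbers now gives, uniformly in $G$ and $r$,
$$\frac1{F-1}\sum_{j\ne r}I_{rj}(G)=-\mathbb E[G_r\zeta(X_r)]+o(1),\qquad R(G)=\frac1F\sum_r\mathbb E[X_rG_r]+o(1).\tag{15}$$

For the upper bound, take a feasible $G$ for each $F$ and put $\beta_F(x)=F^{-1}\sum_r\mathbb E[G_r\mid X_r=x]$. By (15), every weak-* subsequential limit of $\beta_F$ in $L^\infty(\nu)$ is feasible in (14), and the revenues converge to its objective value along that subsequence. Thus $\limsup V\le V_\infty$.

For the lower bound, take a feasible $\beta$. Mix it slightly with the constant $c/2$, add a small positive or negative multiple of $\operatorname{sign}\zeta$, and mollify. Since $\zeta$ is not almost everywhere zero, this gives smooth Lipschitz functions $\beta^\pm$ with values in $[0,1]$ such that
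$$\int\beta^\pm\nu<c_1<c_2<c,\qquad\pm\int\beta^\pm\zeta\nu>0$$
for some $c_1,c_2$. Their objective values are arbitrarily close to that of $\beta$.

Let $\chi$ be a smooth cutoff equal to 1 below $c_1$ and to 0 above $c_2$. Define
$$G^\pm_r(p)=\beta^\pm(Fp_r)\,\chi\Big(\frac1F\sum_j\beta^\pm(Fp_j)\Big).$$
For large $F$, these symmetric policies belong to $\mathcal G$. Also, $G^\pm_1-\beta^\pm(X_1)\to0$ in probability. By (15), $I(G^+)$ and $I(G^-)$ eventually have opposite signs, and $R(G^\pm)\to\int x\beta^\pm\nu$. A convex combination of $G^+$ and $G^-$ is then feasible in (3), so $\liminf V\ge V_\infty$.

It remains to decide when $V_\infty=c$. The constant $\beta=c$ is feasible. Suppose that the function $x$ is not in the span of $1$ and $\zeta$ in $L^1(\nu)$. Then some bounded $g$ satisfies $\int g\nu=\int g\zeta\nu=0$ and $\int xg\nu>0$. For small $\delta>0$, the choice $\beta=c+\delta g$ shows that $V_\infty>c$.

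Otherwise, comparing means gives $\zeta=a(1-x)$ for some $a\ne0$. Every feasible $\beta$ then has $\int x\beta\nu=\int\beta\nu\le c$. This case is the differential equation $(x\nu)'=a(1-x)\nu$. Its probability solutions are exactly the Gamma densities $\nu\propto x^{a-1}e^{-ax}$. ■

## VI. Conclusion

We determined the limiting revenue of locally private caching when selfish users with a common prior must be willing to add the noise without payment. Pure LDP makes each user indifferent between her own prescribed behavior and that of every other preference. The resulting loss is the same for all finite privacy budgets, and dBitFlip with a corrected placement rule is asymptotically optimal. Depending on the prior, the loss ranges from zero to almost the whole value of the survey.

The equilibria we construct rest on this indifference, and the CP must know the prior and commit to its rule. The best convergence rate in $Q$ and the effect of $(\epsilon,\delta)$-privacy remain open.
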